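\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Cfb}{C^{\mathrm{fb}}}
\newcommand{\mc}[1]{\mathcal{#1}}

\begin{document}
\title{Two-Dimensional NOST Channels:\\ Uncomputable Capacity Despite Symmetry and Strict Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The feedback capacity of a strictly positive Noisy Output is the STate (NOST) channel is given by a single-letter convex program. For its two-dimensional analogue, Atay, Levin, Chandrasekaran, and Kostina obtained a single-letter upper bound. We determine which numbers are capacities in two dimensions. For finite alphabets, strictly positive rational transition probabilities, and initial outputs chosen by the code designer, the feedback capacities are exactly the nonnegative upper semicomputable reals. Each such number is also the capacity, with and without feedback, of such a channel under one fixed computable initial condition. Consequently, a single strictly positive channel can have a noncomputable capacity, every computable upper bound is arbitrarily loose on some channel, and capacity can depend on the initial condition. The proof builds a noisy self-simulating cellular automaton whose largest density of active cells, over all boundary conditions, is prescribed exactly. The resulting channels have very large alphabets and very weak state noise.
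\end{abstract}

\section{Introduction}

A capacity formula is useful to the extent that it can be evaluated. For a memoryless channel, evaluation means solving one convex program. For a channel with memory, it means taking a limit of ever larger programs, and one looks for structure that makes the limit tractable.

Atay, Levin, Chandrasekaran, and Kostina~\cite{ALCK} singled out three such structural properties: a Markov dependence on neighboring outputs, invariance under a group, and strictly positive transition probabilities. On a line, these properties give the NOST channel. Its feedback capacity has a single-letter formula and does not depend on the initial output~\cite{ChenBerger,NOST,ALCK}. On a square grid they give the 2D NOST channel, for which~\cite{ALCK} proves a single-letter upper bound and leaves the capacity undetermined.

This paper shows that on the grid the three properties do not make capacity computable. When the code designer chooses the initial outputs, capacity can be approximated from above, and every nonnegative number that can be approximated from above occurs.

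We write $[n]=\{1,\dots,n\}$ and take logarithms to base two. A real number is \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals. It is \emph{computable} if an algorithm approximates it to any requested precision.

\subsection{Background}

A 2D NOST channel~\cite[Ex.~III.5]{ALCK} has finite alphabets $\mc X,\mc Y$ and a kernel $Q$. At each node $(i,j)$ with $i,j\ge1$, the output is drawn according to
\begin{equation}
Y_{i,j}\sim Q(\,\cdot\mid X_{i,j},Y_{i-1,j},Y_{i,j-1}).
\end{equation}
The \emph{initial outputs}, those with $i=0$ or $j=0$, have a joint law $P_0$. We call $Q$ \emph{admissible} if all its entries are rational and strictly positive.

A feedback code on $[n]^2$ chooses $X_v$ as a function of a uniform message and of the outputs $Y^{\prec v}$ that precede $v$ in the coordinatewise order. The decoder sees the outputs on $[n]^2$. If $M^*(n,\delta)$ is the largest number of messages compatible with error probability $\delta$, then
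\begin{equation}\label{eq:cap}
\Cfb(Q,P_0)=\lim_{\delta\to0}\liminf_{n\to\infty}n^{-2}\log M^*(n,\delta).
\end{equation}
Let $C(Q,P_0)$ be the same quantity without feedback. Let $C^*(Q)$ be the same quantity with feedback when deterministic initial outputs may be chosen as part of the code. This is the two-dimensional form of the user-configurable setting in~\cite[Sec.~II-A]{ALCK}. Conditioning on the initial outputs gives
\begin{equation}\label{eq:order}
C(Q,P_0)\le \Cfb(Q,P_0)\le C^*(Q).
\end{equation}
The bound of~\cite[Thm.~III.7]{ALCK}, valid for every $P_0$, reads
\begin{equation}\label{eq:single}
\Cfb(Q,P_0)\le\max_{P_{X,Y_1',Y_2'}} I(X;Y\mid Y_1',Y_2')\quad\text{s.t. }P_Y=P_{Y_1'}=P_{Y_2'}.
\end{equation}

\subsection{Contributions}

Theorem~\ref{thm:main} identifies the values of $C^*$ on admissible channels as the nonnegative upper semicomputable reals. Theorem~\ref{thm:realize} realizes each positive value with equality throughout~\eqref{eq:order}, for a computable deterministic initial condition. The input of the realizing channel does not influence its state. The state only decides which transmissions get through, so capacity is proportional to the density of active cells.

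The obstacle is strict positivity. No pattern is forbidden, so noise both destroys legitimate computations and forges illegitimate ones. We use a hierarchy of simulations in which a structure dies unless the level above supports it. Forged structures therefore stay near the faults that created them, and they can be treated as erasures one level higher. This gives a self-contained analysis, precise enough to determine the density exactly. A covering argument then shows that no boundary condition yields a larger density.

\subsection{Related Work}

\paragraph*{Computability of capacity}
Negative results for general finite-state channels appear in~\cite{Elkouss,Boche,Grigorescu}. Wydaeghe~\cite{Wydaeghe} shows that the capacities of Gaussian relay networks are exactly the nonnegative \emph{lower} semicomputable reals. He also reviews other realization theorems of this type, including one by Douglas and Mghirbi for finite-state channels. For time-indexed finite-state channels, however, strict positivity makes the Shannon capacity computable~\cite[Sec.~4.6]{Gallager}. Our channels are strictly positive, and their capacities are semicomputable from the opposite side.

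\paragraph*{Symbolic dynamics}
Hochman and Meyerovitch~\cite{HM} proved that the entropies of two-dimensional shifts of finite type are the nonnegative upper semicomputable reals. Theorem~\ref{thm:main} is a noisy counterpart. We borrow their plan of prescribing a density and converting it into information. Their construction depends on hard constraints.

\paragraph*{Noisy cellular automata}
A computable probabilistic cellular automaton with a unique invariant measure has computable stationary statistics~\cite[Prop.~2.2]{MST}. We therefore need a non-ergodic one-dimensional automaton with positive rates, a kind first constructed by G\'acs~\cite{Gacs}. Self-simulation and the multiscale decomposition of faults come from his work, and hierarchical redundancy goes back to Tsirelson~\cite{Tsirelson}. Our use of the recursion theorem with growing block sizes follows Durand, Romashchenko, and Shen~\cite{DRS}. The closest recent work is by Douglas and Mghirbi~\cite[Sec.~1.3]{DM}. They use an adaptation of G\'acs's automaton in which the halting of a machine extinguishes the active symbols. Such a dichotomy is the mechanism behind inapproximability statements like Corollary~\ref{cor}(b). What the present characterization needs in addition is an exactly prescribed density that is also maximal over all boundary conditions.

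\paragraph*{Organization}
Section~\ref{sec:results} states the results. Section~\ref{sec:ca} constructs the state process, and Section~\ref{sec:density} converts its density into capacity. Section~\ref{sec:conclusion} concludes. The appendices contain the complete proofs of all sketched statements.

\section{The Set of Capacities}\label{sec:results}

\begin{theorem}[Characterization]\label{thm:main}
A real number equals $C^*(Q)$ for some admissible 2D NOST channel $Q$ if and only if it is nonnegative and upper semicomputable.
\end{theorem}

A channel with uniform output has capacity zero. The theorem therefore follows from the next two statements.

\begin{proposition}[Necessity]\label{prop:nec}
If $Q$ is admissible, then $C^*(Q)$ is upper semicomputable.
\end{proposition}
\begin{proof}[Proof sketch]
Each finite square gives a computable upper bound with a strong converse. This forces the information density to concentrate at the infimum of these bounds. See Appendix~\ref{app:nec}.
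\end{proof}

\begin{theorem}[Realization]\label{thm:realize}
There is an algorithm with the following property. Given an integer $B\ge2$ and a program listing rationals with infimum $\alpha\in[1/B,B]$, it returns an admissible $Q$ and a program for a deterministic initial condition $y^*$ such that
\begin{equation}
C(Q,y^*)=\Cfb(Q,y^*)=C^*(Q)=\alpha.
\end{equation}
The same channel has a constant initial condition $y^\circ$ with $\Cfb(Q,y^\circ)\le1/(30B)$.
\end{theorem}

The proof is in Section~\ref{sec:density}. The last assertion shows that independence of the initial condition~\cite[Lemma~II.3]{ALCK} fails in two dimensions.

\begin{corollary}[Uncomputability]\label{cor}
Among admissible channels:
\begin{enumerate}
\item[(a)] For some $Q$, the number $C(Q,y^*)=\Cfb(Q,y^*)=C^*(Q)$ is noncomputable.
\item[(b)] For each $B\ge2$, no algorithm distinguishes $C^*(Q)=B$ from $C^*(Q)=1/B$.
\item[(c)] Let $U(Q)$ bound $\Cfb(Q,P_0)$ from above for all $P_0$, and suppose that $U(Q)$ is computable from $Q$, as in~\eqref{eq:single}. Then for each $B\ge2$, some $Q$ has $C^*(Q)=1/B$ and $U(Q)>B-1$.
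\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $\alpha=1-\sum 4^{-e}$, summed over the indices $e\ge1$ of halting machines. For (b), use the program that prints $B$, runs a given machine, and prints $1/B$ if it halts. If (c) failed, approximating $U$ on these channels would decide halting.
\end{proof}

The initial condition $y^*$ is intricate. Inapproximability within any additive or multiplicative constant persists for constant initial conditions, by the same reduction and the following statement.

\begin{proposition}[Constant initial outputs]\label{prop:const}
From the data of Theorem~\ref{thm:realize} one can also compute an admissible channel and a constant initial condition for which the capacities with and without feedback are within $1/B$ of $\alpha$.
\end{proposition}
\begin{proof}[Proof sketch]
A flag, always present on the boundary and rare elsewhere, lets the encoder write the adjacent states. See Appendix~\ref{app:const}.
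\end{proof}

\section{A Self-Simulating State Process}\label{sec:ca}

Fix $B\ge2$ and a program $\Pi$ that prints rationals. Let $\pi_k$ be the least number printed in its first $k$ steps, or $\infty$ if there is none. Put $\gamma_*=1/(10B^2)$, $\gamma_0=1$, and
\begin{equation}\label{eq:gamma}
\gamma_{k+1}=\max\{\gamma_*,\ 0.99\gamma_k,\ \min(\gamma_k,\pi_k)\},\qquad h_k=1-\gamma_{k+1}/\gamma_k .
\end{equation}
Then $0\le h_k\le0.01$ and $\sum_kh_k<\infty$. The limit $\gamma_\infty$ equals $\inf_k\pi_k$ whenever this infimum lies in $[\gamma_*,1]$. Level $k$ of the construction will switch off a fraction $h_k$ of its cells. Set
\begin{equation}
r=2^{20},\quad R=256r,\quad N_k=4^{k+k_0},\quad \eta_k=N_k^{-1/2},\quad L_k=\prod_{j<k}N_j,\quad T_k=L_k^3 .
\end{equation}
Here $k_0$ is a large integer computed from $B$ and $\Pi$. Constants in $O(\cdot)$ are absolute.

\subsection{Rules and Programs}

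A level-$k$ \emph{symbol} consists of an \emph{address} in $\ZZ_{N_k}\times\ZZ_{N_k^3}$ and a \emph{value} in $\{0,1\}$. We identify symbols with binary words of length $1+4\log N_k$. A cell holds a symbol or the \emph{blank} $\bot$. We write $a\le a'$ if $a=\bot$ or $a=a'$, and compare tuples componentwise.

A \emph{layout} assigns to each address a gate $\{0,1,\bot\}^3\to\{0,1,\bot\}$. It determines a rule $F_k(a_{-1},a_0,a_1)$ as follows. A nonblank $a_i$ with address $c_i$ proposes the address $c_i+(-i,1)$. Suppose that exactly one address $c$ is proposed, and that its gate, applied to the three values, returns $x\ne\bot$. Then $F_k$ returns $(c,x)$. Otherwise it returns $\bot$.

We describe the layout by a program, writing $N=N_k$. A \emph{colony} of $N$ adjacent cells holds $N$ registers. All colonies execute the same instruction list in each \emph{period} of $N^3$ steps. An instruction updates a register $x$, possibly using a register $x'$ of a different index in the same or an adjacent colony. The instructions are:
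\begin{itemize}
\item \emph{clear} $x$, or \emph{copy} $x'$ into $x$;
\item apply a \emph{strict} Boolean operation, which returns $\bot$ if an operand is blank;
\item \emph{guard} $x$ by $x'$ (or by itself), which blanks $x$ unless the guarding value is $1$;
\item \emph{merge}, which returns the common value of the nonblank operands, and returns $\bot$ if there are none or they conflict.
\end{itemize}
Each instruction takes $5N$ steps. In all colonies simultaneously, $x'$ travels by swaps of adjacent cells until it is next to its target. The operation is applied, and the swaps are undone. All other gates are \emph{idle}, meaning that they return the middle value. Every cell thus carries one register, which stays within distance $3N$ of the first cell of its colony.

The registers form $R$ equal intervals called \emph{units}. The first $\sqrt N$ registers of a unit hold a flag, scratch space, and an \emph{output word}, which stores a level-$(k+1)$ symbol. The next $\lfloor(1-h_k)N/R\rfloor-\sqrt N$ are \emph{padding}, and the rest are unused. A word is \emph{complete} if none of its bits is blank. A \emph{view} $\mc V$ selects, from each of the left, own, and right colonies, either no unit or exactly $R-2r$ units. At least one selection must be nonempty.

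All units finish each of the following stages before the next begins.
\begin{enumerate}
\item Idle for three steps. Clear everything except the output word.
\item Copy the $3R$ output words of the three colonies into scratch space.
\item For each view $\mc V$, test by strict operations that the selected words of colony $i$ all equal one symbol $a_i$, and that $F_{k+1}(a_{-1},a_0,a_1)\ne\bot$. Here $a_i=\bot$ if no word is selected. Compute the bits of $F_{k+1}(a)$ strictly and guard them by the test, obtaining a candidate $w_{\mc V}$.
\item Clear the output word $w$ and merge all candidates into it, bit by bit. Then, for each $\mc V$, compute the bit $[w=w_{\mc V}]$ strictly, guard it by itself, and merge it into the flag.
\item Copy the flag into every padding register. Spend all spare time of the period in an \emph{idle phase}.
\item Guard the flag by every padding register, and then each bit of $w$ by the flag. Clear everything except $w$.
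\end{enumerate}
The comparison in stage 4 stops a unit from releasing a mixture of two candidates. The check in stage 6 makes a symbol survive only if it has occupied most of its territory. A \emph{padding cell} is a cell that carries a padding register during the idle phase.

A triple is \emph{coherent} if it proposes at most one address and does not present both $0$ and $1$ to a merge. The rule $F_k$ is monotone on the triples below a coherent triple.

Given a row of level-$(k+1)$ cells with coherent triples, its \emph{ideal run} starts with the content of each cell stored in all $R$ output words of its colony and all other registers blank. It then follows the program exactly. In a \emph{lossy run}, the starting state is arbitrary, and any operand or result may be replaced by $\bot$ at any step. In addition, at designated cells called \emph{hits}, the result is arbitrary. A unit is \emph{hit} if one of its registers suffers a hit during the period.

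\begin{lemma}[Self-simulation]\label{lem:prog}
One can compute a lower bound on $k_0$ beyond which the rules $F_k$ exist, are uniformly computable, and have the following properties.
\begin{enumerate}
\item[(a)] Padding cells form a fraction $1-h_k-O(\eta_k)\ge0.98$ of all addresses.
\item[(b)] In a lossy run, suppose that an unhit unit ends with a nonblank output bit. Then all its padding cells have value $1$, and its output word is bitwise at most $F_{k+1}(a)$ for some triple $a$. Whenever $a_i\neq\bot$, at least $R-2r$ words of colony $i$ spelled $a_i$ when read.
\item[(c)] An ideal run has only coherent triples. It ends with the next row of $F_{k+1}$ stored in all output words. The padding cells of a colony are all nonblank if its new symbol is nonblank, and all blank otherwise.
\item[(d)] Consider register values bounded above by an ideal run. Let $a$ lie below the ideal triple of a colony, with $F_{k+1}(a)\ne\bot$. Suppose that $R-2r$ words of colony $i$ are complete when read, whenever $a_i\ne\bot$. If each register of a unit of this colony always receives at least the result of its gate, then this unit ends with a complete word.
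\end{enumerate}
\end{lemma}
\begin{proof}[Proof sketch]
A gate can be found from its address in time polynomial in $\log N_k$, which permits the self-reference. The properties are read off the six stages. See Appendix~\ref{app:prog}.
\end{proof}

\subsection{Hierarchies and Decoding}

A point $z=(s,t)\in\ZZ^2$ has position $s$ and time $t=t(z)$. Put $|z|_k=\max(|s|/L_k,|t|/T_k)$, and let $d_k$ be the associated \emph{$k$-distance}. Note that $|z|_{k+1}\le|z|_k/N_k$.

Every point may be regarded as a \emph{$k$-cell}. Its \emph{parents} are $z+(iL_k,-T_k)$ for $i=-1,0,1$, and its \emph{region} is $z+[0,L_k)\times(-T_k,0]$. The \emph{block} of a $(k+1)$-cell $z$ consists of the $k$-cells $z+(sL_k,-uT_k)$ with $0\le s<N_k$ and $0\le u<N_k^3$. Such a cell has \emph{expected address} $(s,-u)$. Translates of the block form a grid of colonies and periods.

Let $z_0=0$, and choose $z_{k+1}$ so that $z_k$ is a central padding cell of the first unit in the block of $z_{k+1}$. Put $\Lambda_k=z_k+L_k\ZZ\times T_k\ZZ$. Give the padding cells of that unit their expected addresses and the value $1$. This rectangular pattern obeys $F_k$ with coherent triples. Ideal runs expand it, apart from a margin, into patterns at all lower levels. By Lemma~\ref{lem:prog}(c), the patterns obtained from successive $k$ extend one another, and they exhaust the plane.

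We obtain computable arrays $\iota_k$ on $\Lambda_k$, where $\iota_k$ is the ideal run of $\iota_{k+1}$ in every period. Set $\iota_k=\bot$ off $\Lambda_k$. A \emph{hierarchy} is either a translate of the family $(\iota_k,\Lambda_k)_k$ or the family that is blank everywhere.

Any level-$0$ array $\xi_0$ on $\ZZ^2$ is \emph{decoded} into arrays $\xi_k$, defined at all points of $\ZZ^2$. Relative to the grid of $z$, read a $k$-cell as blank unless it bears its expected address. Put $\xi_{k+1}(z)=a$ if at least $R-3r$ output words in the last row of the block of $z$ spell $a$. Otherwise put $\xi_{k+1}(z)=\bot$. Decoding acts row by row, and by induction it takes $\iota_0$ to $\iota_k$.

A $k$-cell is \emph{justified} if $\xi_k$ there equals $F_k(a)$ for some $a$ below the triple at its parents. Blank cells are justified. Relative to a hierarchy, a $k$-cell $z$ is \emph{false} if $\xi_k(z)\not\le\iota_k(z)$.

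\subsection{Faults and Restoration}

Let $E\subset\ZZ^2$ contain every cell at which $\xi_0$ violates $F_0$. The contents of these \emph{faults} are arbitrary. For $S\subset\ZZ^2$, let $S^{(k)}$ consist of those $x\in S$ for which some $y\in S$ has $|x-y|_k>400$ and $|x-y|_{k+1}\le100$. Define
\begin{equation}\label{eq:EH}
E_0=H_0=E,\qquad E_{k+1}=E_k^{(k)},\qquad H_{k+1}=E_k\cup H_k^{(k)},
\end{equation}
and $D_k=\{z:d_{k+1}(z,H_k)\le20\}$. Note that $E_k\subset H_k$. Points of $E_k$ can forge $k$-cells, and points of $H_k$ can destroy them. The term $E_k$ in $H_{k+1}$ charges a forgery as an erasure one level higher.

\begin{lemma}[Sparse faults]\label{lem:sparse}
Let $A_k=201^2L_kT_k$. One can compute from $k_0$ a rational $\varepsilon>0$ with the following property. Suppose that each event $\{x\in E\}$ has probability at most $10\varepsilon$ and is determined by the variables of an independent field within $0$-distance $200$ of $x$. Then $A_{k+1}\PP[x\in H_k]\le\eta_k/2$ for all $x$ and $k$.
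\end{lemma}

\begin{lemma}[Structure of arbitrary arrays]\label{lem:struct}
For every $k\ge0$:
\begin{enumerate}
\item[(a)] (Soundness) If $d_k(z,E_k)>8$, then the $k$-cell $z$ is justified.
\item[(b)] (Exclusion) If $z,z'$ are nonblank $k$-cells at $k$-distance more than $8$ from $E_k$, and $|z-z'|_k\le1/2$, then $z=z'$.
\item[(c)] (Confinement) If $z$ is a false $k$-cell and $d_{k+1}(z,E_k)>9$, then there is a false $(k+1)$-cell $z'$ with $|z'-z|_{k+1}\le5$ and $t(z')\le t(z)-T_{k+1}$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:struct}. The next proposition says that correct data at one high level force correct data at level $0$, away from the faults.

\begin{proposition}[Restoration]\label{prop:restore}
Fix a hierarchy, a level $K\ge1$, and a point $z$. Suppose that
\begin{enumerate}
\item[(i)] $z\notin D_k$ for all $k\le K$;
\item[(ii)] $\xi_K=\iota_K$ on the window $\{y:|y-z|_K\le100,\ t(y)\le t(z)-T_K\}$ and, unless the hierarchy is blank, all points of $\Lambda_K$ in this window are nonblank padding cells.
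\end{enumerate}
Then $\xi_0(z)=\iota_0(z)$. The hypothesis on $E$ is needed only within $K$-distance $200$ of $z$.
\end{proposition}
\begin{proof}[Proof sketch]
Confinement keeps false cells near faults. Elsewhere the dynamics is monotone, so redundancy repairs the erasures. A symbol that is barely decodable for three periods becomes well encoded, which starts a descent from level $K$. See Appendix~\ref{app:restore}.
\end{proof}

\section{From Density to Capacity}\label{sec:density}

Under the \emph{noisy rule}, each cell is computed by $F_0$ and then, independently with probability $\varepsilon$, is redrawn uniformly from the level-$0$ symbols and $\bot$.

Assign to node $(i,j)$ the two cells $(i-j,i+j)$ and $(i-j+1,i+j)$. Their parents are cells of the nodes $(i-1,j)$ and $(i,j-1)$, so the noisy rule has the 2D NOST dependence. The channel input at a node consists of $2B$ bits for each of its cells. The output consists of the contents of the two cells and $2B$ received bits for each. At a nonblank cell, the bits pass through independent binary symmetric channels with crossover probability $1/10$. At a blank cell, the received bits are uniform.

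This defines an admissible kernel $Q_\Pi$. A nonblank cell has capacity $c=2B(1-h_{\rm bin}(1/10))$, where $h_{\rm bin}$ is the binary entropy. Hence $2B\le2c\le3B$. Let $y^*$ place $\iota_0$ on the initial nodes, and let $y^\circ$ place blanks there, with all received bits zero. Let $\Delta_n$ be the set of $2n^2$ cells of $[n]^2$, and let $\nu_n$ be the fraction of them that are nonblank.

\begin{proposition}[Exact maximal density]\label{prop:density}
For a computable choice of $k_0$, there are reals $\rho_\bot\in[0,\gamma_*/10]$ and $\kappa\in[0.9,1.1]$, computable uniformly from $(B,\Pi)$, such that $\rho=\rho_\bot+\kappa\gamma_\infty$ has the following properties.
\begin{enumerate}
\item[(a)] Under $y^*$, we have $\nu_n\to\rho$ in probability. Under $y^\circ$, we have $\EE\nu_n\le\gamma_*/10$.
\item[(b)] $\limsup_n\max\EE\nu_n\le\rho$, where the maximum is over all initial outputs.
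\end{enumerate}
\end{proposition}
\begin{proof}[Proof sketch]
Restoration makes each cell approximately a local function of the noise and the hierarchy, which gives (a). For (b), exclusion shows that a large rectangle, with high probability, has a fixed fraction of its area governed by a single hierarchy. Applying this to the remainder at successively smaller scales covers almost everything. See Appendix~\ref{app:density}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:realize}]
Fix the initial outputs and a feedback code. The cell contents are independent of the message. Given these contents, the chain rule shows that each nonblank cell contributes at most $c$ to the mutual information between the message and the outputs, and each blank cell contributes nothing. This information is thus at most $2cn^2\EE\nu_n$. Fano's inequality and Proposition~\ref{prop:density} give $C^*(Q_\Pi)\le2c\rho$ and $\Cfb(Q_\Pi,y^\circ)\le3B\gamma_*/10<1/(30B)$.

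Under $y^*$, use independent uniform inputs. The information density is a sum, over the nonblank cells, of independent bounded terms of mean $c$. Divided by $n^2$, it converges in probability to $2c\rho$. Feinstein's lemma~\cite{Feinstein} gives $C(Q_\Pi,y^*)\ge2c\rho$. All three capacities in~\eqref{eq:order} therefore equal $2c(\rho_\bot+\kappa\gamma_\infty)$.

It remains to choose $\Pi$, on which $\rho_\bot$ and $\kappa$ depend. For every $\Pi$, the number
\begin{equation}
g(\Pi)=\big(\alpha/(2c)-\rho_\bot(\Pi)\big)/\kappa(\Pi)
\end{equation}
lies in $[\gamma_*,1]$, because $1/(3B^2)\le\alpha/(2c)\le1/2$. It is upper semicomputable uniformly in $\Pi$. So we can compute from $\Pi$ a program that prints exactly the rationals exceeding $g(\Pi)$. Kleene's recursion theorem~\cite{Rogers} effectively supplies a $\Pi$ that itself prints this set. By~\eqref{eq:gamma}, this $\Pi$ has $\gamma_\infty=g(\Pi)$, and the capacities equal $\alpha$.
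\end{proof}

\section{Conclusion and Future Directions}\label{sec:conclusion}

Markov structure, symmetry, and strict positivity give a single-letter feedback capacity in one dimension. In two dimensions they permit every nonnegative upper semicomputable value of $C^*$. No refinement of~\eqref{eq:single} that can be evaluated by an algorithm is tight on the whole class.

Our alphabets are very large and depend on the target, so the results do not address the binary examples of~\cite{ALCK}. For constant initial conditions we proved inapproximability, but not exact realization. Both cases remain open, as does the corresponding classification on other Cayley graphs.

\appendices

\section{Proof of Proposition~\ref{prop:nec}}\label{app:nec}

Let $\Gamma_n$ be the finite channel with output $Y=(Y_v)_{v\in[n]^2}$ whose input $u$ consists of the initial outputs and one map from $Y^{\prec v}$ to $\mc X$ for each $v\in[n]^2$. Its Shannon capacity $\chi_n$ is computable from $Q$ and $n$. Hence $\chi=\inf_n\chi_n/n^2$ is upper semicomputable. We show that $C^*(Q)=\chi$.

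Fix $\theta>0$ and $m$ with $\chi_m\le m^2(\chi+\theta)$. The optimal output law $S$ of $\Gamma_m$ satisfies $D(\Gamma_m(\cdot|u)\|S)\le\chi_m$ for all $u$~\cite[Thm.~4.5.1]{Gallager}. Tile $[m\lfloor n/m\rfloor]^2$ by $m\times m$ squares. Let $S_n$ be the product of $S$ on the squares and the uniform law on the remaining $O(mn)$ nodes.

Reveal the squares row by row. Given its predecessors, each square has law $\Gamma_m(\cdot|u')$ for some $u'$. Its log-likelihood ratio against $S$ thus has conditional mean at most $\chi_m$, and is bounded by strict positivity. Azuma's inequality gives, uniformly in $u$,
\begin{equation}\label{eq:azuma}
\PP\big[\log(\Gamma_n(Y|u)/S_n(Y))>n^2(\chi+2\theta)\big]\to0 .
\end{equation}
A code with $M$ messages is therefore correct with probability at most $o(1)+2^{n^2(\chi+2\theta)}/M$. This proves $C^*\le\chi$.

Now use an optimal input law for $\Gamma_n$, with output law $P_Y$. Markov's inequality gives $\PP[\log(S_n(Y)/P_Y(Y))>\theta n^2]\le2^{-\theta n^2}$. Together with~\eqref{eq:azuma}, this shows that the normalized information density exceeds $\chi+3\theta$ with vanishing probability, for every $\theta$. It is bounded and has mean at least $\chi$, so it converges to $\chi$ in probability. Feinstein's lemma gives codes of any rate below $\chi$ with vanishing maximal error. Keeping the codewords with the most frequent initial outputs costs a factor of at most $|\mc Y|^{2n+1}$. Hence $C^*\ge\chi$. \qed

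\section{Proof of Lemma~\ref{lem:prog}}\label{app:prog}

For a program text $e$, define $F_k^e$ by the six stages, with $F_{k+1}(a)$ replaced by the result of running $e$ on $(k+1,a)$ for $\lfloor N_k^{1/8}\rfloor$ steps of a fixed universal machine. The tableau of this computation takes $O(N_k^{1/4})$ copies, strict operations, and registers. Constant bits are obtained by strict operations from a bit of the view. The number of views is an absolute constant, so for large $k_0$ the work fits into $\sqrt{N_k}$ registers per unit. The whole list has at most $5N_k$ instructions. All but $26N_k^2$ steps thus belong to the idle phase, which gives (a).

The list consists of nested counting loops. The instruction with a given index, and the gate at a given address, are found by arithmetic on $O(\log N_k)$-bit integers, by looking up bits of $e$, and by computing $h_k$. So $F_k^e(a)$ is computable from $(e,k,a)$ in time polynomial in $k+k_0+|e|+|\Pi|+\log B$. Kleene's self-referential construction gives a program $e$ of length $O(|\Pi|+\log B+\log k_0)$ that computes $F_k^e$, with an explicit polynomial time bound of the same form. Since $N_k^{1/8}$ is exponential in $k+k_0$, we can compute a bound on $k_0$ beyond which no time limit is exceeded. Put $F_k=F_k^e$.

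For (b), a register of an unhit unit can only lose its value between instructions that write to it. A surviving output bit shows that the flag passed every guard in stage 6. Hence all padding cells had value $1$, and some comparison in stage 4 returned $1$. By strictness, $w$ after the merges and some $w_{\mc V}$ were complete and equal. The test of this view then succeeded, so $w_{\mc V}=F_{k+1}(a)$ for the symbols $a_i$ that it read. Afterwards $w$ can only lose bits.

For (c), monotonicity below the coherent triple shows that each candidate is blank or equals the correct new symbol. If that symbol is nonblank, a view selecting all nonblank parents produces it. No merge has a conflict, and the flag is $1$ exactly when the new symbol is nonblank.

For (d), a view consisting of the given complete words produces the complete ideal candidate. Below the ideal run every gate is monotone. The merges therefore yield the complete word, the comparison yields $1$, and all guards pass. \qed

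\section{Proofs of Lemmas~\ref{lem:sparse} and~\ref{lem:struct}}\label{app:struct}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
By induction, membership of $x$ in $E_k$ or $H_k$ is determined within $k$-distance $200$ of $x$. These events are independent at points more than $400$ apart in $k$-distance. Let $p_k$ and $q_k$ be the suprema of their probabilities. Then
\[
p_{k+1}\le A_{k+1}p_k^2,\qquad q_{k+1}\le p_k+A_{k+1}q_k^2 .
\]
Put $u_k=(10\varepsilon)^{(3/2)^k}$ for $k\ge-1$. Since $\log A_k=O((k+k_0)^2)$, we can compute $\varepsilon$ such that $4A_{k+1}u_{k-1}^{1/2}\le\eta_k$ for all $k\ge0$. Induction gives $p_k\le u_k$ and $q_k\le2u_{k-1}$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:struct}]
We use two observations. First, on any grid of colonies, the values of the cells bearing their expected addresses form a lossy run whose hits are unjustified cells. Indeed, a justified cell with its expected address uses only parents with theirs.

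Second, \eqref{eq:EH} implies the following \emph{cluster property}. If $d_{k+1}(z,E_{k+1})>8$, then any two points of $E_k$ within $(k+1)$-distance $8$ of $z$ are within $k$-distance $400$ of each other. The same holds for $H$.

(a) The case $k=0$ is the hypothesis on $E$. Suppose that $d_{k+1}(z,E_{k+1})>8$, and consider the three colonies around $z$ during the period ending at $z$. By the cluster property, at most $817^2<r$ of their cells are within $k$-distance $8$ of $E_k$. By induction, at most $r$ units are hit.

If $\xi_{k+1}(z)\ne\bot$, some unhit unit outputs this symbol. By Lemma~\ref{lem:prog}(b), the symbol equals $F_{k+1}(a)$, where each nonblank $a_i$ was read from $R-2r$ words. At least $R-3r$ of these belong to unhit units, and so spelled $a_i$ at the start of the period. Thus $a_i$ is the decoded symbol of parent $i$. This induction uses the hypothesis on $E$ only within distance $8$ of $z$ at the level in question.

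(b) The case $k=0$ is trivial. Let $z,z'$ satisfy the hypotheses at level $k+1$. As in (a), each has at least $R-4r$ unhit units with complete words. By Lemma~\ref{lem:prog}(a,b), at least $90\%$ of the cells of each block are \emph{good}: nonblank, bearing the expected address, and at $k$-distance more than $8$ from $E_k$.

Write $z'-z=(sL_k,uT_k)+\zeta$ with integers $|s|\le N_k/2$, $|u|\le N_k^3/2$, and with $|\zeta|_k\le1/2$. Translation by $\zeta$ maps at least a quarter of the first block into the second. It therefore maps some good cell to a good cell. By induction $\zeta=0$. The address of this cell is expected in both blocks, so $z'-z\in L_{k+1}\ZZ\times T_{k+1}\ZZ$. Hence $z=z'$.

(c) The address of $z$ determines a grid, a period, and the colony whose register $z$ carries. Consider the five colonies centered there, during this period and the previous one. Their cells are within $(k+1)$-distance $8$ of $z$, so there are no hits by (a). We claim that one of their five $(k+1)$-cells at the start of the previous period is false.

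If all five are blank, Lemma~\ref{lem:prog}(b) and the final clearing show that the middle three colonies start the present period blank. Then $z$ is blank, a contradiction. If one is nonblank and none is false, the grid is that of $\Lambda_{k+1}$. By Lemma~\ref{lem:prog}(b) and coherence, the middle three colonies start the present period below the ideal run. Monotonicity gives $\xi_k(z)\le\iota_k(z)$, again a contradiction.
\end{proof}

\section{Proof of Proposition~\ref{prop:restore}}\label{app:restore}

For $0\le k\le K$, put
\[
G_k=\{y:|y-z|_K>80\}\ \cup\ \bigcup_{j=k}^K\{y:d_j(y,H_j)\le10\}.
\]

\emph{Step 1: Every false $0$-cell $y$ with $t(y)\le t(z)$ lies in $G_0$.}
Assume $|y-z|_K\le80$, and apply confinement repeatedly. This produces false cells $y=y_0,y_1,\dots$ at successive levels. The sequence cannot reach level $K$, since $y_K$ would lie in the window of (ii). So $d_{k+1}(y_k,E_k)\le9$ for some $k<K$. As $|y-y_k|_{k+1}\le1$ and $E_k\subset H_{k+1}$, we get $y\in G_0$.

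By (i), $z\notin G_0$. This proves the proposition when $\iota_0(z)=\bot$. From now on the hierarchy is not blank.

Call a $0$-cell \emph{solid} if $\xi_0=\iota_0\ne\bot$ there. Call $y\in\Lambda_{k+1}$ solid if at least $R-r$ output words in the last row of its block consist of solid $k$-cells. Let $\sigma_k$ equal $\iota_k$ on solid cells and $\bot$ elsewhere. Call $y\in\Lambda_k$ \emph{safe} if $t(y)\le t(z)$ and $d_k(y,G_k)>8$. Safe cells are justified, by soundness.

Let $y$ be a safe $(k+1)$-cell. Consider the cells of $\Lambda_k$ that are within $(k+1)$-distance $7$ of $y$ and no later than $y$. They are at $k$-distance more than $N_k$ from $G_{k+1}$, so the unsafe ones are within $k$-distance $18$ of $H_k$. By the cluster property,
\begin{equation}\label{eq:unsafe}
\text{the unsafe ones lie within $k$-distance $418$ of a single point.}
\end{equation}
In particular, there are at most $837^2<r$ of them.

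\emph{Step 2: At a safe $k$-cell, $\sigma_k$ is at least $F_k$ applied to $\sigma_k$ at the parents.}
For $k=0$, the cell is not a fault, and by Step 1 we have $\sigma_0=\xi_0$ at it and at its parents. Now let $y$ be a safe $(k+1)$-cell whose parents have $\sigma_{k+1}$-triple $a$, with $F_{k+1}(a)\ne\bot$. By~\eqref{eq:unsafe}, at most $r$ units of the three colonies contain an unsafe cell during the period. By induction, each solid parent has $R-2r$ words that stay solid until read. Lemma~\ref{lem:prog}(d), applied to $\sigma_k$, gives $R-r$ solid output words. So $y$ is solid.

\emph{Step 3: Let $y_0,\dots,y_3$ be consecutive cells in a column of $\Lambda_k$, with $\xi_k=\iota_k\ne\bot$ at each. If $y_1,y_2,y_3$ are safe and have idle gates, then $y_3$ is solid.}
This is trivial for $k=0$. At level $k+1$, statement~\eqref{eq:unsafe} for $y_3$ shows that one of the three periods, say the one ending at $y_i$, has no unsafe cell in the three colonies concerned. In particular, it has no hits.

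Apply Lemma~\ref{lem:prog}(b) to a unit that outputs $\xi_{k+1}(y_i)$. The gate of $y_i$ is idle, so $a_0\ne\bot$. Thus $R-2r$ words of the colony spelled $a_0$ from the start of the period until they were read. It follows that $a_0=\xi_{k+1}(y_{i-1})=\iota_{k+1}(y_{i-1})$. The period begins with three idle steps, after which these words are solid by induction. By Step 2 they stay solid until read. Lemma~\ref{lem:prog}(d), with the triple $(\bot,a_0,\bot)$, shows that $y_i$ is solid. Step 2 carries solidity forward to $y_3$.

\emph{Step 4: Descent.}
By (i), (ii), and Step 3, $\sigma_K=\iota_K$ at all $y\in\Lambda_K$ with $|y-z|_K\le10$ and $t(y)\le t(z)-T_K$. We show, for $k=K-1,\dots,0$, that $\sigma_k=\iota_k$ at all $y\in\Lambda_k$ with $|y-z|_k\le10$ and $t(y)\le t(z)$.

Take the five colonies and two periods attached to $y$ as in the proof of confinement. By (i), all their cells up to time $t(y)$ are safe. By the claim at level $k+1$, we have $\sigma_{k+1}=\iota_{k+1}$ at their five starting cells. Lemma~\ref{lem:prog}(d) applies to every unit, so $\sigma_k=\iota_k$ on all registers of the middle three colonies at the start of the second period. Step 2 carries this equality to $y$. Taking $k=0$ and $y=z$ completes the proof. \qed

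\section{Proof of Proposition~\ref{prop:density}}\label{app:density}

Sample the noise on all of $\ZZ^2$, and let $E$ be the set of cells selected for redrawing. Call $z$ \emph{$j$-exceptional} if $d_{k+1}(z,H_k)\le21$ for some $k\ge j$. By Lemma~\ref{lem:sparse}, this has probability at most $\eta_j$.

\subsection{Local approximation}

Put $D_{<j}=\bigcup_{k<j}D_k$, and call points adjacent if their $0$-distance is $1$. We claim that a connected subset of $D_{<j}\setminus D_j$ has $j$-diameter at most $50$.

This is vacuous for $j=0$. Let $S\subset D_{<j+1}\setminus D_{j+1}$ be connected. If $S$ avoids $D_j$, use induction. Otherwise, some $x\in H_j\setminus H_{j+1}$ is within $(j+1)$-distance $20$ of $S$. Since $x\notin H_j^{(j)}$, the annulus $22\le|y-x|_{j+1}\le26$ avoids $D_j$. If $S$ reached beyond distance $25$ from $x$, it would contain a path in this annulus of $j$-diameter at least $2N_j$. This contradicts the induction hypothesis and proves the claim.

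Given a hierarchy and a point $z$, fix all cells outside $D_{<j}\cap\{y:|y-z|_j\le51\}$ to $\iota_0$, and run the noisy rule inside this set. Let $\phi_j(z)$ indicate that the result at $z$ is nonblank. It depends only on $\iota_0$ within $j$-distance $52$ of $z$, and on the noise within $j$-distance $80$.

Suppose that $z$ is not $j$-exceptional. Suppose also that, throughout the box $|y-z|_j\le51$, the array $\xi_0$ follows the noisy rule and the hypotheses of Proposition~\ref{prop:restore} other than (i) hold for some $K>j$. Then
\begin{equation}\label{eq:local}
\mathbf 1\{\xi_0(z)\ne\bot\}=\phi_j(z).
\end{equation}
Indeed, the box avoids $D_k$ for all $k\ge j$, so $\xi_0=\iota_0$ on its part outside $D_{<j}$. If $z\in D_{<j}$, the claim shows that its component lies within $j$-distance $50$ of $z$. The two arrays agree on all outside neighbors of this component. They therefore agree on the component, by induction on time.

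\subsection{The constants}

Apply~\eqref{eq:local} to the array that equals $\iota_0$ up to a sufficiently early time and follows the noisy rule afterwards. Condition (ii) holds for all large $K$, by the choice of $z_K$. Thus $\phi_j(z)=\phi_{j'}(z)$ for $j'>j$, unless $z$ is $j$-exceptional. Hence $\EE\phi_j(z)$ converges, with error at most $\eta_j$, to a uniformly computable number $\mu(z)$. For the blank hierarchy, the same argument gives a constant $\rho_\bot\le\eta_0$.

Let $\rho_k$ be the average of $\mu$ over the region of $z_k$. We claim that the average of $\mu$ over the region of any $y\in\Lambda_k$ is
\begin{equation}\label{eq:regions}
\rho_k+O(\eta_k)\ \text{ if }\iota_k(y)\ne\bot,\qquad \rho_\bot+O(\eta_k)\ \text{ if }\iota_k(y)=\bot .
\end{equation}
For $k=0$, this follows from $\phi_0=\mathbf 1\{\iota_0\ne\bot\}$. For $k\ge1$, consider the block of $y$ during the idle phase, outside the first $\sqrt{N_{k-1}}$ registers of each unit. By Lemma~\ref{lem:prog}(c), the pattern there is the same for all nonblank $y$, and is blank for blank $y$. The number $\EE\phi_{k-1}(z)$ is determined by $\iota_{k-1}$ within $(k-1)$-distance $60$ of $z$. For all but a fraction $O(\eta_k)$ of the region, this window lies within the part just described. This proves~\eqref{eq:regions}.

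Averaging~\eqref{eq:regions} over the block of $z_{k+1}$ gives
\[
\rho_{k+1}-\rho_\bot=(1-h_k)(\rho_k-\rho_\bot)+O(\eta_k).
\]
The computable numbers $(\rho_k-\rho_\bot)/\gamma_k$ thus have increments $O(\eta_k/\gamma_*)$. They converge at a known rate to a number $\kappa=1+O(\eta_0/\gamma_*)$. Taking $k_0$ large gives $\eta_0\le\gamma_*/10$ and $|\kappa-1|\le0.1$. Finally, $\rho_k\to\rho=\rho_\bot+\kappa\gamma_\infty$.

\subsection{Proof of (a)}

Under $y^*$, extend $\xi_0$ by $\iota_0$ to all cells outside the quadrant $i,j\ge1$. The extension violates $F_0$ only on $E$, and (ii) holds at every point for all large $K$. For fixed $j$, equation~\eqref{eq:local} therefore holds on $\Delta_n$, apart from the $j$-exceptional points and a vanishing fraction near the boundary.

We next show that the average of $\mu$ over $\Delta_n$ tends to $\rho$. Every point lies in the region of $z_K$ for large $K$. It therefore lies in the region of a nonblank $k$-cell, provided that it lies in the region of a padding cell at every level $\ell\ge k$. The condition at level $\ell$ fails only on a periodic set of columns and a periodic set of rows. Each set has density $O(h_\ell+\eta_\ell)$ and stays at least $1/(3R)$ of its period away from the origin. Each thus covers a fraction $O(h_\ell+\eta_\ell)$ of $[-n,n]\times[0,2n]\supset\Delta_n$, uniformly in $n$. These bounds are summable in $\ell$. Using~\eqref{eq:regions} and letting first $n$ and then $k$ grow gives the assertion.

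For fixed $j$, the variables $\phi_j(z)$ have a finite range of dependence, so their average concentrates at its mean. The expected fraction of $j$-exceptional points is at most $\eta_j$. Letting $j$ grow proves that $\nu_n\to\rho$ in probability.

Under $y^\circ$, extend by blanks. By Proposition~\ref{prop:restore}, only $0$-exceptional cells can be nonblank, so $\EE\nu_n\le\eta_0$.

\subsection{Proof of (b)}

Fix $\theta>0$ and $j$ with $\eta_j\le\theta$. For each $K$, tile the plane by \emph{$K$-frames} of size $100L_{K+1}\times100T_{K+1}$, with the tilings nested. Let $K>j$, and consider a $K$-frame inside $\Delta_n$ that contains no point of $H_K$. We select a subrectangle $J$ and a hierarchy.

Suppose first that $\xi_{K+1}(y)\ne\bot$ for some $y$ within $(K+1)$-distance $20$ of the center. There are no hits near $y$. By Lemma~\ref{lem:prog}(b), all padding cells of some unit in the block of $y$ bear their expected addresses and the value $1$. Every point of their convex hull is within $K$-distance $1/2$ of one of them. By exclusion, the hull contains no other nonblank $K$-cell. On the hull, $\xi_K$ therefore agrees with the translated hierarchy that carries $z_{K+1}$ to $y$. Let $J$ be the union of the $(K-1)$-frames in the hull at $K$-distance at least $200$ from its boundary.

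Suppose instead that there is no such $y$. Confinement for the blank hierarchy shows that $\xi_K$ is blank within $(K+1)$-distance $10$ of the center. Select the blank hierarchy, and let $J$ be the union of the $(K-1)$-frames within $(K+1)$-distance $5$ of the center.

In both cases, $J$ occupies at least a fraction $\beta=1/(2\cdot10^4R)$ of the frame, and~\eqref{eq:local} holds at all its points that are not $j$-exceptional.

The selection is random, but a given frame admits only $O(L_{K+1}T_{K+1})$ possible selections. For each of them, \eqref{eq:regions} and $\rho_\bot\le\rho$ show that the average of $\EE\phi_j$ over $J$ is at most $\rho+2\theta$ when $K$ is large. Changing the noise at one cell changes a number of the variables $\phi_j$ that is bounded independently of $K$. By the bounded differences inequality, the average of $\phi_j$ exceeds $\rho+3\theta$ with probability at most $\exp(-\lambda L_{K+1}T_{K+1})$, where $\lambda>0$ does not depend on $K$.

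Call a frame \emph{bad} if it meets $H_K$, or if this excess occurs for some possible selection. Badness depends only on the noise. By a union bound and Lemma~\ref{lem:sparse}, its probability tends to zero as $K\to\infty$.

Choose $m$ with $(1-\beta)^m\le\theta$. Choose $K_0>j$ such that frames of level at least $K_0$ are bad with probability at most $\theta/m$. Cover all but a vanishing fraction of $\Delta_n$ by $(K_0+m)$-frames inside it. Remove $J$ from every frame that is not bad, and subdivide what remains into frames of the next lower level. Do this $m$ times.

In each round, the expected remaining fraction $f$ is replaced by at most $(1-\beta)f+\theta/m$. It ends at most $2\theta$. The removed rectangles are disjoint, and each has $\phi_j$-average at most $\rho+3\theta$. Adding the exceptional points gives $\EE\nu_n\le\rho+6\theta+o(1)$, uniformly over the initial outputs. \qed

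\section{Proof of Proposition~\ref{prop:const}}\label{app:const}

Modify the channel of Theorem~\ref{thm:realize} as follows. Add to each output an independent flag that equals $1$ with probability $\varepsilon$. Add to each input a pair of cell contents. At a node with a flagged parent, these contents replace the results of $F_0$ before the noise acts. Let all initial outputs equal one flagged letter.

Sample noise and flags on the whole plane. Let $E$ consist of the cells of those nodes at which, or at a parent of which, a cell is redrawn or a random flag is raised. This event has probability at most $9\varepsilon$, so Lemma~\ref{lem:sparse} applies. For $j=0$, equation~\eqref{eq:local} is just Proposition~\ref{prop:restore}, which allows arbitrary contents at faults.

For any feedback code, $E$ contains all violations of $F_0$ outside the first row and column of nodes. The covering argument above, with $j=0$ and $\theta=\eta_0$, gives $\EE\nu_n\le\rho+6\eta_0+o(1)$. The information between the message and the outputs is at most
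\[
\sum_{i,j\in[n]} I(X_{i,j};Y_{i,j}\mid Y_{i-1,j},Y_{i,j-1})\le 2cn^2\EE\nu_n+(4\varepsilon n^2+4n)\log(2N_0^4+1),
\]
because the cell contents depend on the input only at nodes with a flagged parent. For small $\varepsilon$, the feedback capacity is thus at most $\alpha+O(B\eta_0)$.

For achievability, let the encoder always propose $\iota_0$, and extend the array by $\iota_0$ outside the quadrant. Then $E$ contains all violations, so $\xi_0=\iota_0$ except at $0$-exceptional points. With probability tending to one, these form a fraction at most $2\eta_0$ of $\Delta_n$. Indeed, the contribution of the levels below any fixed $j$ concentrates, and the rest has expectation at most $\eta_j$. The limiting nonblank fraction of $\iota_0$ is at least $\rho-\eta_0$. Hence $\nu_n\ge\rho-4\eta_0$ with probability tending to one. Uniform data bits and Feinstein's lemma achieve the rate $\alpha-O(B\eta_0)$ without feedback.

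It suffices to carry out the construction with $k_0$ large enough that both error terms are at most $1/B$. \qed

\end{document}
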